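# The Price of Small Contests: Tight Bounds for Setwise Kemeny Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-wise Kemeny rule of Gilbert, Portoleau and Spanjaard ranks candidates using the plurality scores in all sets of at most $k$ candidates. We ask how well its objective can be approximated using only sets of at most $j$ candidates, by rules that may randomize and may take unlimited time. In the worst case over all elections, and as $k\to\infty$, the best ratio tends to $2$ for $j=2$, tends to $3/2$ for $1\ll j\ll\sqrt k$, and equals $1+\exp(-(3/4+o(1))j^2/k)$ for $\sqrt k\ll j\ll k$. The lower bounds are unconditional. We also settle the question of whether the 2-approximation algorithm of these authors is tight: on $m\ge k$ candidates, its worst-case ratio is $\max\{3/2,\,2-k/m\}+o(1)$ as $m\to\infty$.

## 1. Introduction

A social welfare function turns the rankings of voters into one consensus ranking. Following Fishburn [8], such functions are often classified by the information they read. Many of them, including the Kemeny rule, read only the results of pairwise contests.

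Gilbert, Portoleau and Spanjaard [9] argued for reading *setwise* contests, which record how many voters rank each candidate first within a set. Their $k$-wise Kemeny rule minimizes the number of disagreements with the voters over the top choices in all sets of at most $k$ candidates. They also gave a 2-approximation algorithm for this objective, and left open whether the factor 2 is tight.

Large contests are numerous and hard to elicit, so one would like to make do with smaller ones. The following example shows that this has a price.

**Example 1.** Let $k=3$, and let two voters have opposite rankings of three candidates. Every pairwise contest is tied, whichever candidate is in the middle. An output ranking incurs 3 disagreements on the pairs. On the triple it incurs 2 if it starts with the middle candidate, and 1 otherwise. A rule that reads only pairwise contests cannot identify the middle candidate. If it is deterministic, it incurs 5 disagreements on some profile whose optimum is 4.

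Let $\rho(j,k)$ be the best approximation ratio for the $k$-wise Kemeny objective among rules that read only contests of size at most $j$. We allow randomization and place no limit on running time. Table 1 gives the three regimes that we determine.

**Table 1.** The best ratio as $k\to\infty$. We write $a\ll b$ for $a/b\to0$.

| Size of the contests | $\rho(j,k)$ | Upper bound attained by |
|---|---|---|
| $j=2$ | $2-o(1)$ | a deterministic rule |
| $1\ll j\ll\sqrt k$ | $3/2+o(1)$ | a randomized rule |
| $\sqrt k\ll j\ll k$ | $1+\exp(-(3/4+o(1))\,j^2/k)$ | a deterministic rule |

Thus, for large $k$, no rule based on the weighted majority graph improves on the factor 2 by a constant. Going beyond pairs does help, but the improvement stalls at $3/2$: in the worst case, contests of size $k^{0.49}$ are asymptotically no better than contests of size $\log\log k$. The ratio tends to 1 if and only if $j/\sqrt k\to\infty$.

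Section 2 gives the definitions and discusses earlier work. Sections 3, 4 and 5 treat the three rows of Table 1. Section 6 finds the asymptotic worst-case ratio of the algorithm of [9], and shows in particular that the factor 2 is tight for every fixed $k\ge2$.

## 2. Preliminaries

### 2.1. Notations and Definitions

Let $C$ be a set of $m$ candidates. For a ranking $r$, let $\mathrm{rk}(c,r)$ be the position of $c$, let $\mathrm{Below}_c(r)$ be the set of candidates ranked below $c$, and let $\mathrm{top}_r(S)$ be the best candidate in $S$. Let $\Delta^k$ be the family of nonempty sets of at most $k$ candidates. We write $N^u_s=\sum_{i\le s}\binom ui$.

A *profile* $P$ is a probability distribution on rankings with rational weights. Dividing by the number of voters in this way does not affect ratios, and any two profiles can be realized with the same number of voters. The result of the contest on $S$ is
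$$p_P(S,c)=\Pr_{v\sim P}[\mathrm{top}_v(S)=c].$$

The *$k$-wise Kendall tau distance* $\delta(r,r')$ is the number of $S\in\Delta^k$ with $\mathrm{top}_r(S)\ne\mathrm{top}_{r'}(S)$. It is a metric [9]. The cost of $r$ is
$$\delta(r,P)=\mathbb E_{v\sim P}\,\delta(r,v)=\sum_{S\in\Delta^k}\bigl(1-p_P(S,\mathrm{top}_r(S))\bigr),$$
and $\mathrm{OPT}(P)=\min_r\delta(r,P)$. Throughout, $2\le j\le k$.

**Definition 1.** Two profiles are *$j$-equivalent* if they have the same contest results on all sets of size at most $j$. A *$j$-wise rule* $F$ maps each profile to a lottery over rankings, and gives the same lottery to $j$-equivalent profiles.

**Definition 2.** $\rho(j,k)$ is the infimum of the numbers $\alpha$ such that some $j$-wise rule satisfies $\mathbb E\,\delta(F(P),P)\le\alpha\,\mathrm{OPT}(P)$ for all candidate sets and all profiles.

The function $\rho$ is nonincreasing in $j$, and $\rho(k,k)=1$. The $j$-wise Kemeny rule is a $j$-wise rule, as is any rule based on the $j$-wise majority digraph of [9].

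In each of our lower bounds on $\rho$, the profiles even induce the same distribution of rankings on every set of at most $j$ candidates. Those bounds therefore also apply to rules that see these distributions.

### 2.2. Related Work

The $k$-wise objective is a special case of the model of Baldiga and Green [3], and is close to that of Lu and Boutilier [15]. Baldiga and Green showed that pairwise margins do not determine the optimum. Phung and Hamel [17] developed search space reductions for $k=3$. Aveni, Crippa and Principi [2] studied general weights on the sets, and gave approximation algorithms that read the whole profile.

Halpern, Hossain and Tucker-Foltz [10] proved that rankings of proper subsets do not determine the plurality winner. The construction in our Lemma 5 is theirs, with parity replaced by a general signed weight. Ouaguenouni et al. [16] classify measures of disagreement by the size of the contests needed to compute them exactly.

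The closest work is by Chierichetti et al. [5]. They showed that contests of size $\Theta(\sqrt m)$ are necessary and sufficient to predict all contests up to a small constant error. Such square-root thresholds go back to the approximate inclusion–exclusion of Linial and Nisan [14], whose Chebyshev polynomial method we use in Section 4.1. Errors that decay exponentially in $j^2/k$ are known for inclusion–exclusion and for approximating the OR function [4, 11].

These results suggest the scale $\sqrt k$, but they concern the estimation of individual scores. They do not give the ratios for our problem, where one ranking must serve all sets at once and the optimum may be small. To our knowledge, the values $2$ and $3/2$ and the exponent $3/4$ in Table 1 are new.

## 3. Aggregation from Pairwise Contests

The following lemma is used in all our upper bounds on $\rho$.

**Lemma 1.** *Let $P$ and $P'$ be 2-equivalent, and let $a\ne b$ belong to $S$. Then $p_P(S,a)+p_{P'}(S,b)\le1$. Consequently, $\delta(r,r')\le\delta(r,P)+\delta(r',P')$ for all rankings $r,r'$.*

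*Proof.* The sum is at most $p_P(\{a,b\},a)+p_{P'}(\{a,b\},b)=1$. Hence each set on which $r$ and $r'$ disagree contributes at least 1 to $\delta(r,P)+\delta(r',P')$. ∎

A class of $j$-equivalent profiles consists of the rational points of a polytope with rational vertices. We can therefore define the *optimistic $j$-wise rule*: among all pairs $(r,P')$ with $P'$ in the class of the input, select one that minimizes $\delta(r,P')$, and return $r$. Ties are broken in a fixed way for each class. On input $P$, the selected pair satisfies
$$\delta(r,P')=\mathrm{OPT}(P')\le\mathrm{OPT}(P).\tag{1}$$

**Theorem 1.** *For every $k\ge2$, we have $2-2/k\le\rho(2,k)\le2$. The optimistic 2-wise rule has ratio at most 2.*

*Proof.* Let $r^*$ be optimal for $P$, and let $(r,P')$ be the selected pair. If $r$ and $r^*$ agree on $S$, then $S$ contributes equally to their costs under $P$. Otherwise it contributes at most 1 to $\delta(r,P)$ and, by Lemma 1, at least 1 to $\delta(r^*,P)+\delta(r,P')$. By (1),
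$$\delta(r,P)\le\delta(r^*,P)+\delta(r,P')\le2\,\mathrm{OPT}(P).$$

For the lower bound, let $P_\sigma$ give weight $1/2$ to a ranking $\sigma$ and $1/2$ to its reverse. All these profiles are 2-equivalent, and $\mathrm{OPT}(P_\sigma)\le\delta(\sigma,P_\sigma)\le|\Delta^k|/2$. For uniformly random $\sigma$, every fixed ranking has expected cost $\sum_S(1-1/|S|)$. Divided by $|\Delta^k|$, this tends to $1-1/k$ as $m\to\infty$. ∎

## 4. Aggregation from Contests of Size below $\sqrt k$

### 4.1. A Lower Bound of 3/2

We use two camps of voters with different favorites. One camp puts its favorites at the very top. The other puts a thin random layer of other candidates above them. This layer decides almost every contest of size $k$, but small contests cannot reveal which camp uses it.

**Theorem 2.** *If $k\to\infty$ and $j=o(\sqrt k)$, then $\rho(j,k)\ge3/2-o(1)$.*

*Proof.* Let $\tau=1/(j\sqrt k)$, so that $j^2\tau\to0$ and $k\tau\to\infty$. Let $T_j$ be the Chebyshev polynomial of degree $j$. The polynomial $T_j\bigl(\frac{1+\tau-2\xi}{1-\tau}\bigr)$ takes the value $(-1)^i$ at points $\tau=\xi_0<\dots<\xi_j=1$.

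Lagrange interpolation gives numbers $\alpha_i$, of sign $(-1)^i$, such that $g(0)=\sum_i\alpha_ig(\xi_i)$ for every polynomial $g$ of degree at most $j$. In particular,
$$\sum_i\alpha_i=1,\qquad \sum_i|\alpha_i|=T_j\Bigl(\frac{1+\tau}{1-\tau}\Bigr)=\cosh\bigl(2j\operatorname{artanh}\sqrt\tau\bigr)=1+o(1).$$
After a small perturbation within $[\tau,1]$, we may assume that the $\xi_i$ and $\alpha_i$ are rational, and we still have $\sum_i|\alpha_i|=1+o(1)$.

Move the negative terms of the interpolation formula to the left side and normalize. This gives probability distributions $\mu_1$ and $\mu_0$ on $[0,1]$ with the same moments up to degree $j$. The distribution $\mu_1$ has mass $1-o(1)$ at $0$, and $\mu_0$ is supported on $[\tau,1]$.

Partition $C$ into equal parts $A,B,J$, and fix an order within $A$ and within $B$. A voter of type $(\mu,AB)$ is generated as follows. Draw $\xi\sim\mu$. Put each element of $J$ in an upper group with probability $\xi$, independently, and otherwise in a lower group. Order each group uniformly at random. The ranking is the upper group, then $A$, then $B$, then the lower group. Type $(\mu,BA)$ exchanges the two middle blocks. Let
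$$P=\tfrac12(\mu_1,AB)+\tfrac12(\mu_0,BA),\qquad P'=\tfrac12(\mu_0,AB)+\tfrac12(\mu_1,BA).$$
Given $\xi$ and the order of the blocks, the probability of any ranking of at most $j$ candidates is a polynomial in $\xi$ of degree at most $j$. Hence $P$ and $P'$ are $j$-equivalent.

Call $S\in\Delta^k$ *typical* if it meets both $A$ and $B$ and has at least $k/4$ elements in $J$. If $m$ is large enough in terms of $k$, a fraction $1-o(1)$ of the sets are typical. Let $S$ be typical.

A candidate $c\in A\cup B$ can win $S$ only when its block comes first and the upper group misses $S$. Hence
$$p_P(S,c)+p_{P'}(S,c)\le\tfrac12+\tfrac12(1-\tau)^{k/4}=\tfrac12+o(1).$$
For $c\in J$, the same sum is at most $8/k$ by symmetry. Every ranking $r$ therefore satisfies
$$\delta(r,P)+\delta(r,P')\ge(3/2-o(1))\,|\Delta^k|.$$

On the other hand, a ranking that starts with $A$ in its fixed order agrees with a fraction $1/2-o(1)$ of $P$ on each typical set. The same holds for $B$ and $P'$. Thus $\mathrm{OPT}(P)+\mathrm{OPT}(P')\le(1+o(1))|\Delta^k|$. A $j$-wise rule uses the same lottery on both profiles, and the result follows. ∎

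### 4.2. A Matching Upper Bound

The rule will be obtained from the minimax theorem, so we must respond to a known distribution over profiles and competing rankings. We mix two responses, in the spirit of [1]. The first copies a random competitor. The second asks a random voter to choose from a short list of plausible winners. The difficulty is that a single ranking must make these choices for almost all sets simultaneously. The next construction achieves this.

Let $t=\lfloor j^{1/6}\rfloor$ and $W=t^4\le k$. Let $h(u)=\min\{1,k/u\}$. Given rankings $r_1,\dots,r_t$ and $v$, proceed as follows.

1. Build a ranking $\sigma$ by letting $r_1,\dots,r_t$ take turns cyclically. At its turn, $r_i$ appends its best candidate not yet listed.
2. Give length $h(u)$ to the $u$-th candidate from the bottom of $\sigma$. Let $L(c)$ be the total length from the top of $\sigma$ down to $c$, inclusive.
3. Draw $\theta$ uniformly from $[0,W)$, and put $c$ in the *bucket* numbered $\lfloor(L(c)+\theta)/W\rfloor$.
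4. Let $\tilde r$ list the buckets in increasing order, and order each bucket according to $v$.

For $S\in\Delta^k$, write $a_i=\mathrm{top}_{r_i}(S)$ and $b=\mathrm{top}_\sigma(S)$. By step 1, $b$ is one of the $a_i$. Let $T$ be the intersection of $S$ with the bucket of $b$, so that $\mathrm{top}_{\tilde r}(S)=\mathrm{top}_v(T)$.

Call $S$ *contested* if $a_1,\dots,a_t,\mathrm{top}_v(S)$ are not all equal. Call it *bad* if it is contested and either some $a_i\notin T$ or $|T|>j$.

**Lemma 2.** *Fix $r_1,\dots,r_t,v$, and let $D$ be the number of contested sets. The expected number of bad sets is at most $10D/t^2$.*

*Proof.* Fix $b$, and let $U=\mathrm{Below}_b(\sigma)$ have size $u\ge1$. The sets whose top in $\sigma$ is $b$ have the form $\{b\}\cup X$, with $X\subseteq U$ and $|X|\le k-1$. Choose $X$ uniformly among these subsets.

*Sets with $a_i\notin T$.* For $X\ne\emptyset$, let $g$ be the position of the best element of $X$ in the restriction of $r_i$ to $U$.

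A uniform subset of size at most $s\le u'$ of a $u'$-element set has expected size at least $s/2$, because $\binom{u'}{l}\le\binom{u'}{s-l}$ for $l\le s/2$. Conditioning on being nonempty only increases this. With $u'=u-l+1$, it follows that
$$\Pr[g=l\mid X\neq\emptyset,\ g\ge l]\ge\frac{\min\{k-1,u'\}}{2u'}\ge\frac{h(u)}4.$$
Hence $\mathbb E[g\mid X\ne\emptyset]\le4/h(u)$. The event $a_i\ne b$ has the form $g\le g_0$, so also $\mathbb E[g\mid a_i\ne b]\le4/h(u)$.

When $a_i\ne b$, the candidate $a_i$ is listed at most $tg$ steps after $b$. We claim that they lie in different buckets with probability at most $2tg\,h(u)/W$. If $u\le k$ or $tg\le u/2$, each length involved is at most $2h(u)$, which gives the claim. Otherwise the claimed bound exceeds $k/W\ge1$. Therefore
$$\Pr[a_i\notin T\mid a_i\ne b]\le8t/W.$$
Every set with $a_i\ne b$ is contested. Summing over $b$ and $i$, the expected number of sets with some $a_i\notin T$ is at most $8t^2D/W$.

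*Contested sets with $|T|>j$.* Fix $\theta$. Let $H\subseteq U$ contain the candidates that at least one of $r_1,\dots,r_t,v$ prefers to $b$. The set $\{b\}\cup X$ is contested exactly when $X$ meets $H$.

Let $Y$ be the part of $U$ in the bucket of $b$. Each of its elements has length at least $h(u)$, so $|Y|\,h(u)\le W$. For $y\in Y$,
$$\Pr[y\in X\text{ and }X\setminus\{y\}\text{ meets }H]\le h(u)\Pr[X\text{ meets }H].$$
To see this, condition on $|X|=s\ge1$. Then $\Pr[y\in X]=s/u\le h(u)$. Moreover, a uniform $(s-1)$-subset of $U\setminus\{y\}$ can be coupled to lie inside a uniform $s$-subset of $U$.

If $X$ meets $H$, then $X\setminus\{y\}$ meets $H$ for all but at most one $y\in X$. Thus $\mathbb E[\,|X\cap Y|\mid X\text{ meets }H]\le W+1$. Since $|T|=1+|X\cap Y|$, Markov's inequality shows that at most $(W+1)D/j$ contested sets have $|T|>j$.

Finally, $8t^2/W+(W+1)/j\le10/t^2$. ∎

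The next lemma analyzes the mixture on a single set.

**Lemma 3.** *Let $y$ and $z$ be probability vectors on a finite set, and let $x=(y+z)/2$. Let $\pi_c\ge0$ be numbers such that any $\max\{t,2\}$ or fewer of them sum to at most 1. Suppose that $z_c\ge(1-(1-y_c)^t)\pi_c$ for all $c$, and that $\omega\ge1-\sum_cy_c\pi_c$. Then*
$$\sum_cy_c\pi_c\bigl(\tfrac32-x_c\bigr)\le\frac12+\frac{15\,\omega}{2t}.$$

*Proof.* We have $\pi_c\le z_c+(1-y_c)^t\pi_c$ and $y_cz_c\le x_c^2$. So the left side is at most
$$\frac12\sum_c(3x_c^2-2x_c^3)+\frac32\sum_cy_c(1-y_c)^t\pi_c.$$
The first sum is the probability that some value occurs at least twice in three independent draws from $x$. It is therefore at most 1.

For the second sum, number the elements so that $\pi_1\ge\pi_2\ge\cdots$. Then $\omega\ge1-\pi_1$. Also $\omega\ge(1-y_1)/2$, since $\pi_c\le1/2$ for $c\ge2$. Using $y(1-y)^{t-1}\le1/t$, we bound three groups of terms.

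- The term $c=1$ is at most $(1-y_1)/t$.
- The terms $2\le c\le t$ sum to at most $(1-\pi_1)/t$.
- The terms $c>t$ have $\pi_c\le1/t$, and sum to at most $(1-y_1)/t$.

The total is at most $5\omega/t$. ∎

**Theorem 3.** *For all $2\le j\le k$,*
$$\rho(j,k)\le\frac32+\frac{23}{\lfloor j^{1/6}\rfloor}.$$
*Together with Theorem 2, this gives $\rho(j,k)\to3/2$ whenever $j\to\infty$ and $j=o(\sqrt k)$.*

*Proof.* Fix a class $\mathcal K$ of $j$-equivalent profiles, and let $\alpha=3/2+23/t$. Consider the finite zero-sum game in which we choose a ranking $r$, and an opponent chooses a vertex $P$ of $\mathcal K$ and a ranking $r^*$. Our loss is $\delta(r,P)-\alpha\,\delta(r^*,P)$.

The loss is linear in $P$. So a lottery with nonpositive expected loss against every choice of the opponent has ratio at most $\alpha$ on all of $\mathcal K$. By the minimax theorem, it suffices to fix a random pair $(P,r^*)$ and to find an independent random ranking $r$ with
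$$\mathbb E\,\delta(r,P)\le\alpha\Omega,\qquad\text{where }\Omega=\mathbb E\,\delta(r^*,P).$$

Draw further independent copies $(P_0,r_0),\dots,(P_t,r_t)$ of the pair, and draw $v\sim P_0$. Construct $\tilde r$ from $r_1,\dots,r_t,v$. Return $r_1$ or $\tilde r$, each with probability $1/2$.

On a contested set, one of $r_1,\dots,r_t,v$ disagrees with $r_0$. Lemma 1 gives $\mathbb E\,\delta(r_i,r_0)\le2\Omega$, and we have $\mathbb E\,\delta(v,r_0)=\Omega$. Hence $\mathbb E D\le3t\Omega$. By Lemma 2, the expected number of bad sets is at most $30\Omega/t$.

Now fix $S\in\Delta^k$. Let $T'=T$ if $T$ contains all the $a_i$ and $|T|\le j$. Otherwise let $T'=\{a_1,\dots,a_t\}$. In both cases $T'$ contains all the $a_i$, has size at most $j$, and is independent of $v$. Unless $S$ is bad, $\mathrm{top}_{\tilde r}(S)=\mathrm{top}_v(T')$.

Write $a=\mathrm{top}_{r^*}(S)$, and define
$$y_c=\Pr[a=c],\quad z_c=\Pr[\mathrm{top}_v(T')=c],\quad\pi_c=\max_{R\in\mathcal K}p_R(S,c),\quad\omega_S=\mathbb E[1-p_P(S,a)].$$
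If $c\in Z\subseteq S$ and $|Z|\le j$, then $p_R(Z,c)$ is the same for all $R\in\mathcal K$, and it is at least $\pi_c$. This has two consequences. First, any $j$ or fewer of the $\pi_c$ sum to at most 1. Second,
$$z_c\ge\Pr[c\in T']\,\pi_c\ge(1-(1-y_c)^t)\pi_c.$$
Also $\omega_S\ge1-\sum_cy_c\pi_c$, so Lemma 3 applies.

The distribution of $\mathrm{top}_r(S)$ is within total variation distance $\frac12\Pr[S\text{ bad}]$ of $x=(y+z)/2$. A candidate drawn from $x$ independently of $(P,r^*)$ has expected cost at most $1-\mathbb E[x_a\,p_P(S,a)]$ on $S$. Moreover,
$$1-\mathbb E[x_a\,p_P(S,a)]-\tfrac32\omega_S=\mathbb E\bigl[p_P(S,a)(\tfrac32-x_a)\bigr]-\tfrac12\le\sum_cy_c\pi_c(\tfrac32-x_c)-\tfrac12\le\frac{15\,\omega_S}{2t}.$$
Since $\sum_S\omega_S=\Omega$, summing over $S$ gives
$$\mathbb E\,\delta(r,P)\le\Bigl(\frac32+\frac{15}{2t}+\frac{15}t\Bigr)\Omega\le\alpha\Omega.\qquad∎$$

## 5. Aggregation from Contests of Size above $\sqrt k$

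### 5.1. Reduction to Polynomial Approximation

Define
$$\varepsilon(j,k)=\sup_{u\ge0}\ \min_{\deg g\le j-2}\ \max_{x\in\{0,\dots,u\}}\left|\frac{N^{u-x}_{k-2}}{N^u_{k-2}}-g(x)\right|,$$
where $g$ ranges over real polynomials.

**Lemma 4.** *The optimistic $j$-wise rule has ratio at most $1+4\varepsilon(j,k)$.*

*Proof.* Let $(r,P')$ be the selected pair, and let $r^*$ be optimal for $P$. Group the sets on which the two rankings disagree by their tops $a=\mathrm{top}_{r^*}(S)$ and $b=\mathrm{top}_r(S)$. A nonempty group consists of the sets $\{a,b\}\cup X$ with $|X|\le k-2$ and
$$X\subseteq U=\mathrm{Below}_a(r^*)\cap\mathrm{Below}_b(r).$$
Let $u=|U|$, so that the group has $N^u_{k-2}$ sets.

For a voter $v$, let $e_v=1$ if $v$ prefers $a$ to $b$, and $e_v=-1$ otherwise. Let $x_v$ be the number of elements of $U$ that $v$ ranks above both. Then
$$\sum_{X\subseteq U,\ |X|=i}\bigl(p_P(\{a,b\}\cup X,a)-p_P(\{a,b\}\cup X,b)\bigr)=\mathbb E_{v\sim P}\Bigl[e_v\binom{u-x_v}i\Bigr].$$
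So the group contributes $\mathbb E_{v\sim P}[e_vN^{u-x_v}_{k-2}]$ to $\delta(r,P)-\delta(r^*,P)$.

The same identity, for $i\le j-2$, shows that $\mathbb E[e_v\,g(x_v)]$ is equal under $P$ and $P'$ for every polynomial $g$ of degree at most $j-2$. The contributions of the group under $P$ and $P'$ thus differ by at most $2\varepsilon(j,k)N^u_{k-2}$. Summing over the groups,
$$\delta(r,P)-\delta(r^*,P)\le\delta(r,P')-\delta(r^*,P')+2\varepsilon(j,k)\,\delta(r,r^*).$$
By (1), $\delta(r,P')-\delta(r^*,P')\le0$. By (1) and Lemma 1, $\delta(r,r^*)\le2\,\mathrm{OPT}(P)$. ∎

**Lemma 5.** *Let $\psi:\{0,\dots,w\}\to\mathbb Q$ be nonzero, and suppose that $\sum_x\psi(x)g(x)=0$ for every polynomial $g$ of degree at most $j-2$. Then*
$$\rho(j,k)\ge1+\frac{\sum_x\psi(x)N^{w-x}_{k-2}}{24\cdot2^w\,\|\psi\|_1}.$$

*Proof.* We may assume that $\|\psi\|_1=1$ and that the numerator, denoted by $G$, is positive. Let $C=\{a,b\}\cup U$ with $|U|=w$.

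Define a profile $R$ as follows. Draw $x$ with probability $|\psi(x)|$, and order $U$ uniformly at random. Insert $a$ and $b$ consecutively after the first $x$ elements, with $a$ first exactly when $\psi(x)>0$. Let $R'$ be $R$ with $a$ and $b$ exchanged.

The two profiles have the same restriction to any set that omits $a$ or $b$. Consider a set consisting of $a$, $b$ and $i\le j-2$ other candidates. Given $x$, the probability that these $i$ candidates appear in a prescribed order, with exactly $i'$ of them above the pair, is
$$\binom x{i'}\binom{w-x}{i-i'}\frac{(w-i)!}{w!}.$$
This is a polynomial in $x$ of degree $i$. By the assumption on $\psi$, the profiles $R$ and $R'$ are $j$-equivalent.

Let $r_a$ start with $a,b$, let $r_b$ start with $b,a$, and let both continue with the same order of $U$. Set
$$P=\tfrac13(R+r_a+r_b),\qquad P'=\tfrac13(R'+r_a+r_b).$$
These profiles are $j$-equivalent, and $\delta(r_b,P)-\delta(r_a,P)=G/3$.

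Suppose that $r$ ranks $b$ above $a$. Then $r$ disagrees with $r_a$ on every set containing both, so $\delta(r,r_a)\ge\delta(r_b,r_a)$. The triangle inequality gives $\delta(r,R)+\delta(r,r_b)\ge\delta(r_b,R)$. Adding these inequalities,
$$\delta(r,P)\ge\delta(r_b,P)\ge\mathrm{OPT}(P)+G/3.$$
Symmetrically, ranking $a$ above $b$ costs at least $\mathrm{OPT}(P')+G/3$ under $P'$. A $j$-wise rule therefore has expected excess cost at least $G/6$ on one of the two profiles. Both optima are at most $2^{w+2}$. ∎

### 5.2. The Sharp Exponent

For $0\le l\le u$, consider the Hahn polynomial with both parameters zero, and an associated product:
$$Q_l(x)=\sum_{n=0}^l(-1)^n\binom ln\binom{l+n}n\frac{\binom xn}{\binom un},\qquad\lambda_l(u)=\prod_{n=1}^l\frac{u+1-n}{u+1+n}.$$
We write $\partial g(x)=g(x+1)-g(x)$, and use three classical facts.

- **(H1)** The $Q_l$ are orthogonal on $\{0,\dots,u\}$, and $\sum_xQ_l(x)^2=\dfrac{u+1}{(2l+1)\lambda_l(u)}$ [12, §9.5].
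- **(H2)** $(x+1)(u-x)\,\partial Q_l(x)-x(u+1-x)\,\partial Q_l(x-1)+l(l+1)Q_l(x)=0$ [12, §9.5].
- **(H3)** $|Q_l(x)|\le\lambda_l(u)^{-1/2}$ on $\{0,\dots,u\}$. Indeed, $\lambda_l(u)^{1/2}Q_l(x)$ is, up to sign, the Clebsch–Gordan coefficient $\langle\frac u2,\frac u2-x;\,l,0\mid\frac u2,\frac u2-x\rangle$, which is an entry of an orthogonal matrix [13].

For $i\le u$, we also have the expansion
$$\frac{\binom{u-x}i}{\binom ui}=\sum_{l=0}^i\frac{2l+1}{i+1}\,\lambda_l(i)\,Q_l(x).\tag{2}$$
To verify it, consider the linear map $x^n\mapsto\binom xn/\binom un$. It sends the Legendre polynomial $\mathrm{Leg}_l(1-2x)$ to $Q_l$. By inclusion–exclusion, it sends $(1-x)^i$ to the left side of (2). So (2) is the image of the Legendre expansion of $(1-x)^i$, whose coefficients follow from $\int_0^1(1-x)^i\,\mathrm{Leg}_l(1-2x)\,dx=\lambda_l(i)/(i+1)$.

Finally, for $l\le u$,
$$-\ln\lambda_l(u)=\sum_{n=1}^l\varphi\Bigl(\frac n{u+1}\Bigr),\qquad\text{where }\varphi(y)=\ln\frac{1+y}{1-y}.\tag{3}$$
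The function $\varphi$ is convex on $[0,1)$ and satisfies $\varphi(y)\ge2y$. Also $\varphi(y)\sim2y$ as $y\to0$.

**Lemma 6.** *If $j/\sqrt k\to\infty$ and $j=o(k)$, then $\varepsilon(j,k)\le\exp(-(3/4-o(1))j^2/k)$.*

*Proof.* Let $d=j-2$. The function $N^{u-x}_{k-2}/N^u_{k-2}$ is the average of the left sides of (2) over $i\le\min\{u,k-2\}$, with weights $\binom ui/N^u_{k-2}$. We truncate each expansion after degree $d$.

Let $\vartheta=(i+1)/(u+1)\le1$. By (3) and convexity,
$$\lambda_l(u)\ge\lambda_l(i)^\vartheta,\qquad\lambda_l(i)\le e^{-l(l+1)/(i+1)}.$$
Put $\beta=(1-\vartheta/2)/(i+1)$, which is at least $1/(2(i+1))$. By (H3), the truncation error for index $i$ is at most
$$\sum_{l>d}\frac{2l+1}{i+1}e^{-\beta l(l+1)}\le\frac3{i+1}\int_d^\infty2y\,e^{-\beta y^2}dy\le6e^{-\beta d^2}.$$

Fix $\eta\in(0,1)$. There are three cases.

- If $u+1\le k/2$, then $\beta\ge1/k$.
- If $\vartheta\le(1+\eta)/2$, then $\beta\ge(3-\eta)/(4k)$.
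- Otherwise $u+1>k/2$ and $i+1>(1+\eta)(u+1)/2$. For large $k$, the existence of such an index forces $k-2\ge u/2$, so $N^u_{k-2}\ge2^{u-1}$. By Hoeffding's inequality, these indices have total weight $O(e^{-c_\eta k})$ for some $c_\eta>0$.

Uniformly in $u$, the error is at most $6e^{-(3-\eta)d^2/(4k)}+O(e^{-c_\eta k})$. The second term is negligible because $d^2/k=o(k)$. Letting $\eta\to0$ gives the result. ∎

The proof points to elections with about $2k$ candidates as the worst case. We now confirm this.

**Lemma 7.** *Let $k\to\infty$ and $j=o(k)$, and put $z=j(j+1)/k$. For an absolute constant $c>0$,*
$$\rho(j,k)\ge1+c\,(1+z)^{-2}\exp(-(3/4+o(1))z).$$

*Proof.* Let $s=k-6$, $u=2s$ and $w=u+4$. Let $Q$ equal $Q_j$ on $\{0,\dots,u\}$ and zero on the other integers. Define
$$\psi(x)=\sum_{n=0}^4(-1)^n\binom4nQ(x-n),\qquad0\le x\le w.$$
For every function $g$, we have $\sum_x\psi(x)g(x)=\sum_{x=0}^uQ(x)\,\partial^4g(x)$. By (H1), $\psi$ satisfies the assumption of Lemma 5.

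*The numerator.* By Pascal's rule, the fourth difference of $x\mapsto N^{w-x}_{k-2}$ is $N^{u-x}_s$. By (2) and (H1),
$$\sum_x\psi(x)N^{w-x}_{k-2}=\sum_{i=j}^s\binom ui\,\frac{u+1}{i+1}\,\frac{\lambda_j(i)}{\lambda_j(u)}.$$
All terms are positive. The indices $s-\sqrt s\le i\le s$ carry a constant fraction of $\sum_i\binom ui=2^u$. For these indices, (3) gives $\lambda_j(i)=e^{-(1+o(1))z}$. It also gives $\lambda_j(u)=e^{-(1/2+o(1))z}$. The numerator is therefore at least a constant times $2^ue^{-(1/2+o(1))z}$.

*The norm.* Let $M=\lambda_j(u)^{-1/2}=e^{(1/4+o(1))z}$, so that $|Q|\le M$ by (H3). Put $\kappa=j(j+1)$ and $B(x)=(x+2)(u-x-1)$. Evaluating (H2) at $x+1$ gives
$$B(x)\,\partial^2Q_j(x)+(u-2x-2)\,\partial Q_j(x)+\kappa\,Q_j(x+1)=0.\tag{4}$$
Let $\nu(x)=\min\{x+2,u-x-1\}$. For $0\le x\le u-2$ we have $\nu(x)\ge1$ and $B(x)\ge u\,\nu(x)/2$. Hence (4) implies
$$|\partial^2Q_j(x)|=O\bigl((1+z)M/\nu(x)\bigr)$$
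on this range. Taking the second difference of (4) gives
$$B(x+2)\,\partial^4Q_j(x)+3(u-2x-6)\,\partial^3Q_j(x)-6\,\partial^2Q_j(x)+\kappa\,\partial^2Q_j(x+1)=0.$$
Since $\partial^3Q_j(x)=\partial^2Q_j(x+1)-\partial^2Q_j(x)$, we obtain, for $0\le x\le u-4$,
$$|\psi(x+4)|=|\partial^4Q_j(x)|=O\bigl((1+z)^2M/\nu(x)^2\bigr).$$
The sum of $1/\nu(x)^2$ is bounded, and each of the other eight values of $|\psi|$ is at most $16M$. Thus $\|\psi\|_1=O((1+z)^2M)$. Lemma 5 completes the proof. ∎

**Theorem 4.** *Let $k\to\infty$. If $j/\sqrt k\to\infty$ and $j=o(k)$, then*
$$\rho(j,k)=1+\exp\bigl(-(3/4+o(1))\,j^2/k\bigr),$$
*and the optimistic $j$-wise rule attains this bound. For arbitrary $j=j(k)$, we have $\rho(j,k)\to1$ if and only if $j/\sqrt k\to\infty$.*

*Proof.* The first statement follows from Lemmas 4, 6 and 7. By monotonicity in $j$, it implies that $\rho(j,k)\to1$ whenever $j/\sqrt k\to\infty$. Along any subsequence on which $j=O(\sqrt k)$, Lemma 7 keeps $\rho(j,k)$ bounded away from 1. ∎

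## 6. The Worst-Case Ratio of the 2-Approximation Algorithm

The algorithm of [9] extends that of Dwork et al. [7]. It reads the positions of the candidates, so the preceding lower bounds do not apply to it.

Let $2\le k\le m$, and let $f(i)=N^{m-i}_{k-1}$ be the number of sets in $\Delta^k$ won by the candidate in position $i$. The function $f$ is strictly decreasing. By Pascal's rule, the $k$-wise Spearman distance of [9] can be written as
$$\delta_{\rm Sp}(r,r')=\sum_c\bigl|f(\mathrm{rk}(c,r))-f(\mathrm{rk}(c,r'))\bigr|.$$
The algorithm returns a ranking of minimum average $\delta_{\rm Sp}$-distance to the voters. Lemma 3 of [9] states that $\delta\le\delta_{\rm Sp}\le2\delta$.

Let $\gamma=f(2)/f(1)$. The next lemma is an inequality of Diaconis–Graham type [6]. Such inequalities for general set weights appear in [2], and our contribution in this section is the matching example. We include a proof of the form that we need.

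**Lemma 8.** *For all rankings $r,r'$, we have $\delta(r,r')\le\frac{1+\gamma}2\,\delta_{\rm Sp}(r,r')$.*

*Proof.* The ratio $N^{u+1}_s/N^u_s=2-\binom us/N^u_s$ is nonincreasing in $u$. Hence $f(i+1)\le\gamma f(i)$ for all $i<m$.

Transpose the candidates in positions $i<i'$. The sets whose top changes contain no candidate above position $i$. Of these sets, $f(i)-f(i')$ contain the upper candidate, and $f(i+1)-f(i')$ do not. So the transposition has $\delta$-length
$$f(i)+f(i+1)-2f(i')\le(1+\gamma)\bigl(f(i)-f(i')\bigr).\tag{5}$$

If $r\ne r'$, let $i'$ be the first position of $r$ whose candidate has a smaller position $i_0$ in $r'$. The candidates in positions $i_0,\dots,i'-1$ of $r$ all have positions greater than $i_0$ in $r'$. One of them, say in position $i$, must therefore have position at least $i'$ in $r'$.

Transposing positions $i$ and $i'$ of $r$ reduces $\delta_{\rm Sp}(r,r')$ by exactly $2(f(i)-f(i'))$. We conclude by induction, using (5) and the triangle inequality. ∎

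**Theorem 5.** *Uniformly in $2\le k\le m$, the worst-case ratio of the $k$-wise Spearman algorithm on $m$ candidates is*
$$\max\{3/2,\ 2-k/m\}\pm O(1/\log m).$$
*The lower bound holds for every way of breaking ties. In particular, the factor 2 is tight for every fixed $k\ge2$, and the ratio tends to $3/2$ for $k=m$.*

*Proof.* Lemma 8 and the inequality $\delta_{\rm Sp}\le2\delta$ bound the ratio by $1+\gamma$.

For the lower bound, let $m$ be large, let $n=\lfloor\frac12\log_2m\rfloor$, and let $\sigma$ be the ranking $c_1\succ\dots\succ c_m$. There are $n$ voters. Two of them have ranking $\sigma$. For each of the last $n-2$ positions $i$, one voter has the ranking $\sigma$ with $c_1$ and $c_i$ transposed. We sum costs over the voters.

We first show that $\sigma$ is the unique Spearman optimum. Measure the displacement of a candidate from $\sigma$ by the absolute change in its $f$-value. A candidate other than $c_1$ keeps its position in at least $n-1$ votes, so displacing it costs at least $n-2$ per unit. Displacing $c_1$ saves at most $n-4$ per unit. The $f$-values have the same sum in every ranking, so the other candidates have total displacement at least that of $c_1$. Every ranking other than $\sigma$ is thus strictly worse.

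We have $f(i)\le2^n$ in the last $n-2$ positions. By (5), the $k$-wise Kemeny cost of $\sigma$ is at least
$$(n-2)\bigl(f(1)+f(2)-2^{n+1}\bigr).$$
Now consider the ranking $c_2\succ\dots\succ c_m\succ c_1$. It can disagree with a voter only on a set that contains the voter's first choice or avoids all of $c_2,\dots,c_{m-n+2}$. Its cost is at most $n(f(1)+2^n)$. Since $f(1)\ge m$ and $2^n\le\sqrt m$, the ratio is at least $1+\gamma-O(1/\log m)$.

It remains to estimate $\gamma$. We have $1-\gamma=\mathbb E|X|/(m-1)$, where $X$ is a uniform subset of size at most $k-1$ of an $(m-1)$-element set. If $k-1\ge\lfloor(m-1)/2\rfloor$, the size restriction has probability at least $1/2$ for an unrestricted uniform subset, so $\mathbb E|X|=m/2\pm O(\sqrt m)$.

For smaller $k$, the deficit $k-1-|X|$ is stochastically no larger than it is at $k-1=\lfloor(m-1)/2\rfloor$, because $\binom{m-1}{i-1}/\binom{m-1}i$ increases with $i$. So $\mathbb E|X|=k\pm O(\sqrt m)$. In both cases,
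$$\gamma=\max\{1/2,\,1-k/m\}\pm O(m^{-1/2}).\qquad∎$$

## 7. Conclusion

We have measured what is lost when the $k$-wise Kemeny objective is optimized from smaller contests. For large $k$, pairwise contests give ratio 2, and contests of growing size $o(\sqrt k)$ give ratio $3/2$. For $\sqrt k\ll j\ll k$, the excess over 1 decays with exponent $3j^2/(4k)$. We have also shown that the factor 2 in the analysis of [9] cannot be improved for any fixed $k$.

Several questions remain. Our rules are designed to establish the information bounds, and we do not claim that they run in polynomial time. The rule attaining $3/2$ is randomized, and for deterministic rules in that regime we only know that the ratio lies asymptotically between $3/2$ and $2$. Finally, we have not determined the limiting ratio for fixed $j\ge3$, or for $j$ a constant multiple of $\sqrt k$.
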